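\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\fM}{\mathfrak{M}}
\newcommand{\ind}{\perp\!\!\!\perp}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Local Effects of Mismeasured Continuous Instruments:\\ Minimax Rates and Fractional Double Robustness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Continuous instruments, such as a physician's treatment preference, are often measured with error. We determine how well the exponentially tilted local average treatment effect can be estimated from one such measurement. We assume a valid, monotone and relevant instrument in $[0,1]$, a bounded outcome, and an additive error that is independent of the other variables given covariates. The error distribution is unknown, apart from a lower bound on its characteristic function near the origin. Positivity is not assumed. Suppose that the nuisance regressions are learned at a polynomial rate $\zeta\ge n^{-1/2}$. If all units share one error distribution, the minimax risk is the doubly robust rate $\zeta^2+n^{-1/2}$. If the error distribution may depend on covariates, it is $\zeta^{1-\omega}(\zeta^2+n^{-1/2})^{\omega}$, where $\omega\in(0,1)$ is a harmonic measure. Both statements hold up to factors $n^{o(1)}$. For a nonparametric error class containing the Gaussian, Laplace and Cauchy laws of bounded scale, $\omega=(4/\pi)\arctan(e^{-\delta/2})$ at tilt $\delta>0$. Covariate-dependent error thus allows only a fraction of the usual bias correction in the worst case, and no finite H\"older smoothness of the observed regressions restores the root-$n$ rate. We construct estimators that attain these exponents.
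\end{abstract}

\section{Introduction}

An instrumental variable (IV) makes it possible to learn about a treatment that shares unmeasured causes with the outcome. Under monotonicity, the effects that can be learned are those for compliers, the units whose treatment responds to the instrument (Imbens and Angrist 1994). With a continuous instrument, the traditional target is the local IV curve (Heckman and Vytlacil 2005). Flexible estimators of this curve need each instrument value of interest to be possible for every unit (Kennedy et al.\ 2019; Zeng et al.\ 2025). Rakshit et al.\ (2024) removed this positivity requirement by exponentially tilting the distribution of the instrument, following D\'iaz and Hejazi (2020) and Schindl et al.\ (2024). Their tilted local average treatment effect (LATE) has a doubly robust estimator: nuisance regressions with error $\zeta$ give an effect estimate with error of order $\zeta^2+n^{-1/2}$.

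This guarantee treats the instrument as observed, and the instruments that motivate it often are not. A surgeon's preference for operating, for example, is a latent trait for which the analyst has a proxy. Standard IV estimands computed from a proxy are in general weighted averages of local effects, with weights that depend on the measurement process and can be negative (Chalak 2017). Effects of the true instrument can be recovered from two measurements (Schennach et al.\ 2012; Wu 2024), but a second measurement is frequently unavailable. Moreover, regression on a mismeasured variable has logarithmic rates even when the error is Gaussian with known variance (Fan and Truong 1993).

Exponential tilts suggest a way forward, because an independent additive error contributes the same factor to the numerator and denominator of a tilted mean. Such cancellation is a classical device (Kotlarski 1967; Schennach 2004), and it is only our starting point. If the error has no exponential moment of the required order, the cancellation can be used only at imaginary tilts. Reaching a real tilt then calls for analytic continuation, which is unstable. It is unclear how much accuracy is lost, and whether bias correction for estimated nuisance functions remains possible.

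We answer both questions for an instrument in $[0,1]$, a bounded outcome, and conditionally independent additive error whose characteristic function is bounded below near zero. When the error distribution is common to all units, the doubly robust rate survives up to a subpolynomial factor. We find the exact logarithmic size of that factor when $\zeta$ is polynomially smaller than $n^{-1/4}$. When the error distribution may vary with covariates, the minimax risk is instead
\[
\underbrace{\zeta^{\,1-\omega}}_{\text{plug-in}}\;\underbrace{(\zeta^2+n^{-1/2})^{\omega}}_{\text{doubly robust}}\;n^{o(1)},
\]
where $\omega$ is the probability that a planar Brownian motion started at $\delta$ hits a certain segment before it leaves a strip. The best attainable bias has order $1+\omega$ in the nuisance error. This order tends to two for small tilts and to one for large tilts. The same exponent gives the minimax rate over H\"older classes whose smoothness is at least half the covariate dimension. To our knowledge, neither this loss of double robustness nor its exact size was previously known.

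Several ideas come from earlier work. We use the structure-agnostic minimax framework of Balakrishnan et al.\ (2023), in which the doubly robust rate is optimal for standard causal functionals (see also Jin and Syrgkanis 2024). Our ratio estimator adapts the cross-relation method of Xu et al.\ (1995). The closest statistical precedent is Gassiat et al.\ (2022), who combined a cross-multiplied criterion with the polynomial continuation of Meister (2007) and obtained logarithmic rates for a density under unknown noise. Harmonic measure is the classical index of stability in analytic continuation (Trefethen 2020), and complex analysis yields minimax exponents in population recovery (Polyanskiy et al.\ 2017). Priors built from many covariate cells follow Robins et al.\ (2009). The main new step here is to realize nearly extremal holomorphic functions as averages over valid IV models, and to bound the entire mixture likelihood by one contour integral.

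\section{Preliminaries}

\subsection{Notation}

The data are $n$ independent copies of $O=(X,W,A,Y)$. Here $X\in[0,1]^d$ holds the covariates, $A$ is a binary treatment, $Y$ is the outcome, and $W$ is a measurement of an unobserved instrument $Z$. The symbol $V$ stands for either $A$ or $Y$, and $\Pn$ denotes a sample average. For a finite signed measure $\sigma$ with compact support, let $M_\sigma(s)=\int e^{sz}\sigma(dz)$, $s\in\mathbb C$. For a function of a real frequency $t$, let
\[
\|g\|^2=\int\frac{|g(t)|^2}{\pi(1+t^2)}\,dt .
\]
The nuisance functions $\eta=(F,G^A,G^Y)$ are regressions of bounded observed variables:
\[
F(t\mid x)=\E(e^{itW}\mid X=x),\qquad G^V(t\mid x)=\E(Ve^{itW}\mid X=x).
\]
We write $C$ and $c_0$ for positive constants that do not depend on $n$ and may change between lines.

\subsection{Assumptions}

Fix $\tau\in(0,\pi]$, an integer $q\ge1$, and $c>0$.

\begin{assumption}[Instrument]\label{a:iv}
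$Z\in[0,1]$ has a continuous conditional distribution function $\Pi(\cdot\mid X)$. There are a threshold $T\in[-\infty,\infty]$ and potential outcomes $Y^0,Y^1\in[0,1]$ such that $A^z=1(z\ge T)$, $A=A^Z$, $Y=Y^A$ and $Z\ind(T,Y^0,Y^1)\mid X$.
\end{assumption}

\begin{assumption}[Relevance]\label{a:rel}
$\E\{\cov(A,Z\mid X)\}\ge c$.
\end{assumption}

\begin{assumption}[Additive Error]\label{a:err}
$W=Z+U$, where $U\ind(Z,T,Y^0,Y^1)\mid X$.
\end{assumption}

\begin{assumption}[Error Scale]\label{a:scale}
The function $\varphi(t\mid x)=\E(e^{itU}\mid X=x)$ satisfies $|\varphi(t\mid x)|\ge c(1-t^2/\tau^2)^{2q+1}$ for all $x$ and $|t|\le\tau$.
\end{assumption}

Assumption~\ref{a:iv} collects consistency, exclusion, unconfoundedness and monotonicity. It allows the support of $Z$ to vary arbitrarily with $X$. Assumption~\ref{a:scale} says that the error does not erase frequencies below $\tau$. When $c\le1/2$, every tight family of error laws satisfies it for some $\tau$, and hence so does every single law. Gaussian, Laplace and Cauchy errors of bounded scale satisfy it with $\tau=\pi$ and small $c$. The error need not be centered, symmetric or continuous. The value of $q$ will not affect the minimax exponents.

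Let $\cP$ be the model defined by Assumptions~\ref{a:iv}--\ref{a:scale}. Let $\cP_0\subset\cP$ be the \emph{common error} model, in which also $U\ind X$.

\section{Formulation of Causal Effects}

\subsection{The tilted estimand}

Fix $\delta>0$. Let $Q_\delta(dz\mid X)\propto e^{\delta z}\Pi(dz\mid X)$, and let $Z_\delta=Q_\delta^{-1}\{\Pi(Z\mid X)\mid X\}$ be the instrument value with the same rank under the tilt. The target is $\psi(\delta)=\E(Y^1-Y^0\mid A^{Z_\delta}>A)$. The intervention acts on the true instrument, so the complier group does not depend on how that instrument is measured. Put
\[
\gamma^V(s,x)=\frac{\E(Ve^{sZ}\mid X=x)}{\E(e^{sZ}\mid X=x)},\qquad \theta_V(s)=\E\{\gamma^V(s,X)\}.
\]
Rakshit et al.\ (2024, Proposition 3) show that
\begin{equation}\label{eq:late}
\psi(\delta)=\frac{\theta_Y(\delta)-\E(Y)}{\theta_A(\delta)-\E(A)} .
\end{equation}

\subsection{Minimax risk}

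For a pilot estimate $\hat\eta$ of the nuisance functions, define
\[
\dist(\hat\eta,\eta)^2=\int\Big\{\|\hat F(\cdot\mid x)-F(\cdot\mid x)\|^2+\sum_{V}\|\hat G^V(\cdot\mid x)-G^V(\cdot\mid x)\|^2\Big\}\,dP(x).
\]
The structure-agnostic minimax risk over a model $\mathcal Q$ is
\[
\fM_n(\mathcal Q,\zeta)=\sup_{\hat\eta}\ \inf_{\hat\psi}\ \sup_{P\in\mathcal Q:\ \dist(\hat\eta,\eta)\le\zeta}\E_P|\hat\psi-\psi(\delta)| ,
\]
where $\hat\eta$ ranges over fixed functions. This is the best guarantee available to an analyst who knows the accuracy of a learning algorithm and nothing more about the regressions.

\section{Main Results}

\subsection{Identification}

Let $\Omega=\{s:|\im s|<\pi\}$. Every probability measure $\mu$ on $[0,1]$ satisfies
\begin{equation}\label{eq:zero}
|M_\mu(s)|\ge\min(1,e^{\re s})\cos(\im s/2),\qquad s\in\Omega,
\end{equation}
as is seen from the real part of $e^{-i\im s/2}M_\mu(s)$. Thus $\gamma^V(\cdot,x)$ is holomorphic on $\Omega$. By Assumptions~\ref{a:err} and~\ref{a:scale},
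\begin{equation}\label{eq:id}
\gamma^V(it,x)=G^V(t\mid x)/F(t\mid x),\qquad |t|<\tau .
\end{equation}
The identity theorem and \eqref{eq:late} then show that $\psi(\delta)$ is identified.

If $\E(e^{\delta U}\mid X)$ is finite, the same cancellation holds at $s=\delta$, and the estimator of Rakshit et al.\ can be run with $W$ in place of $Z$. This condition fails for an error with a polynomial right tail, and for Laplace error with scale at least $1/\delta$. In general we must pass from the segment $i(-\tau,\tau)$ to the point $\delta$. The cost of doing so is governed by the harmonic measure
\[
\omega=\omega(\delta,\tau)=\Pr\{\text{planar Brownian motion from $\delta$ hits $i(-\tau,\tau)$ before leaving $\Omega$}\}\in(0,1).
\]
It tends to $1$ as $\delta\to0$ and to $0$ as $\delta\to\infty$. For $\tau=\pi$, the harmonic function $(4/\pi)\re\arctan(e^{-s/2})$ has the required boundary values on the right half of $\Omega$, so
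\[
\omega(\delta,\pi)=\frac4\pi\arctan(e^{-\delta/2}).
\]

\subsection{Estimation}\label{sec:est}

Our estimators never estimate the error distribution. They are built from one operation on a pair of functions $\hat F,\hat G$ of frequency. Minimize
\begin{equation}\label{eq:qp}
\big\|M_\sigma(it)\hat F(t)-M_\mu(it)\hat G(t)\big\|^2
\end{equation}
over probability measures $\mu$ and signed measures $\sigma$ of total variation at most one, both on the grid $\{0,1/n,\dots,1\}$. This is a convex quadratic program. Let $(\hat\mu,\hat\sigma)$ be its solution of least Euclidean norm, and define
\[
\cR[\hat F,\hat G](s)=M_{\hat\sigma}(s)/M_{\hat\mu}(s),\qquad s\in\Omega .
\]
Given a pilot, set $\hat\gamma(s,x)=\cR[\hat F(\cdot\mid x),\hat G^V(\cdot\mid x)](s)$. We correct the bias of the plug-in average $\Pn\hat\gamma(\delta,X)$ in one of two ways.

\emph{Common error.} Split the sample into halves with averages $\Pn'$ and $\Pn''$. Let $\bar\gamma(x)$ be $\hat\gamma(\delta,x)$ clipped to $[0,1]$. Let $\hat\alpha(x)$ be $\cR[\Pn'e^{itW},\hat F(\cdot\mid x)](\delta)$ clipped to $[e^{-\delta},e^\delta]$. Define
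\begin{equation}\label{eq:est0}
\hat\theta_V=\Pn''\bar\gamma(X)+\cR\Big[\Pn''\frac{e^{itW}}{\hat\alpha(X)},\ \Pn''\frac{\{V-\bar\gamma(X)\}e^{itW}}{\hat\alpha(X)}\Big](\delta).
\end{equation}

\emph{Covariate-dependent error.} Here we estimate the bias at imaginary tilts and then continue it to $\delta$. Choose $I'=i[-\tau',\tau']$ with $\tau'<\tau$, and a bounded open rectangle $\Omega'\supset I'\cup\{\delta\}$ whose closure lies in $\Omega$. By \eqref{eq:zero} and Assumption~\ref{a:scale}, $|F(t\mid x)|\ge c'$ on $|t|\le\tau'$ for a known $c'>0$. Let $\tilde F=\hat F$ where $|\hat F|\ge c'/2$, and $\tilde F=1$ elsewhere. Put
\[
\tilde D(it)=\Pn\Big[\frac{\{V-\hat\gamma(it,X)\}e^{itW}}{\tilde F(t\mid X)}\Big],\qquad |t|\le\tau' .
\]
Write $\|\cdot\|_{I'}$ and $\|\cdot\|_{\Omega'}$ for the $L^2$ norms with respect to length and area. Let $\hat D$ minimize the ridge criterion $\|g-\tilde D\|_{I'}^2+\lambda^2\|g\|_{\Omega'}^2$ over functions $g$ holomorphic on $\Omega'$, where $\lambda=\zeta+n^{-1/2}/\zeta$. Define
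\begin{equation}\label{eq:est1}
\hat\theta_V=\Pn\hat\gamma(\delta,X)+\re\hat D(\delta).
\end{equation}

In both cases, $\hat\psi$ is $(\hat\theta_Y-\Pn Y)/(\hat\theta_A-\Pn A)$ clipped to $[-1,1]$. We set $\hat\psi=0$ if the denominator vanishes.

\subsection{Asymptotic Theory}

We first bound the error of these estimators. All proofs are in the appendices.

\begin{theorem}\label{t:upper}
Let $\hat\eta$ be independent of the sample, with $\E\{\dist(\hat\eta,\eta)^2\}\le\zeta^2$ and $n^{-1/2}\le\zeta\le1$.
\begin{enumerate}
\item[(i)] Uniformly over $\cP_0$, the estimator based on \eqref{eq:est0} satisfies
\[
\E|\hat\psi-\psi(\delta)|\le C(\Lambda_nn^{-1/2}+\Lambda_n^2\zeta^2),\qquad
\Lambda_n=\exp\Big[\{1+o(1)\}\arsinh(\delta/\tau)\frac{\log n}{2\log\log n}\Big].
\]
If $\int(1+t^2)^{-1}\log|\varphi(t)|\,dt>-\infty$, then $\Lambda_n$ can be replaced by a constant depending on $\varphi$ and $\delta$.
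\item[(ii)] For each $\omega'\in(0,\omega)$, there are $I'$ and $\Omega'$ such that, uniformly over $\cP$, the estimator based on \eqref{eq:est1} satisfies
\[
\E|\hat\psi-\psi(\delta)|\le n^{o(1)}\,\zeta^{1-\omega'}(\zeta^2+n^{-1/2})^{\omega'} .
\]
\end{enumerate}
\end{theorem}

The estimator in part (i) does not use $\tau$, $q$, $c$ or $\zeta$. It therefore attains the doubly robust rate, up to $n^{o(1)}$, under every fixed common error law. The integral condition holds for Laplace error of any scale and for every law supported on a half-line, such as a Pareto law. For these errors no factor is lost.

Our main result shows that the weaker bound in part (ii) cannot be improved.

\begin{theorem}\label{t:main}
Fix $\delta>0$, $\tau\in(0,\pi]$, $q,d\ge1$ and $\beta\in(0,1/2]$. Let $c$ be a sufficiently small constant and $\zeta=n^{-\beta}$.
\begin{enumerate}
\item[(i)] If $\beta\le1/4$, then $\fM_n(\cP_0,\zeta)=n^{-2\beta+o(1)}$. If $\beta>1/4$, then
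\begin{equation}\label{eq:rate0}
\fM_n(\cP_0,\zeta)=n^{-1/2}\exp\Big[\{1+o(1)\}\arsinh(\delta/\tau)\frac{\log n}{2\log\log n}\Big].
\end{equation}
\item[(ii)] With $\omega=\omega(\delta,\tau)$,
\[
\fM_n(\cP,\zeta)=n^{o(1)}\,\zeta^{1-\omega}(\zeta^2+n^{-1/2})^{\omega}.
\]
\end{enumerate}
Both parts remain true if $U$ must have a conditional density bounded by $C(1+u^2)^{-q}$, for a sufficiently large $C$.
\end{theorem}

For example, take $\tau=\pi$ and the familiar nuisance rate $\zeta=n^{-1/4}$. The minimax exponent is $1/2$ under common error. Under covariate-dependent error it is $(1+\omega)/4$, which is about $0.42$ at $\delta=1$ and $0.32$ at $\delta=3$. Since $q$ is arbitrary, this loss occurs even among errors with any fixed number of bounded moments.

One might hope that estimators exploiting smoothness could avoid the loss. Call a function $(\kappa,L)$-H\"older if its partial derivatives of order $\lceil\kappa\rceil-1$ are H\"older continuous with exponent $\kappa+1-\lceil\kappa\rceil$ and constant $L$.

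\begin{theorem}\label{t:holder}
Fix $\delta,\tau,q,d$ as in Theorem~\ref{t:main}, together with $\kappa\ge d/2$ and $L>0$, and let $c$ be sufficiently small. Let $\mathcal H$ consist of the laws in $\cP$ for which the real and imaginary parts of $F(t\mid\cdot)$, $G^A(t\mid\cdot)$ and $G^Y(t\mid\cdot)$ are $(\kappa,L)$-H\"older for every $t$. Then
\[
\inf_{\hat\psi}\sup_{P\in\mathcal H}\E_P|\hat\psi-\psi(\delta)|=n^{-\frac12+\frac{(1-\omega)d}{2(2\kappa+d)}+o(1)} .
\]
The lower bound holds for all $\kappa>0$. For $\kappa>d/2$, the minimax risk over $\mathcal H\cap\cP_0$ is the right side of \eqref{eq:rate0}.
\end{theorem}

\begin{remark}
The two models differ for the following reason. At each $x$, $\gamma^V(\cdot,x)$ is a ratio of entire functions of exponential type, and such a ratio can be continued at subpolynomial cost. Under common error, \eqref{eq:est0} averages over $x$ before dividing, which preserves this form. Otherwise the bias is an average of ratios. Their poles can be spread along the boundary of $\Omega$, and the average can then behave like an arbitrary holomorphic function on the strip.
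\end{remark}

\section{Extensions}

\subsection{Extreme Shifts}

Rakshit et al.\ (2024) asked how minimax risk depends on the size of the tilt. For an exactly measured exposure, Schindl et al.\ (2024) found an effective sample size of $n/\delta$, under density bounds that include positivity near the edge of the support. In our model, logarithmic tilts already change the exponent of $n$.

\begin{proposition}\label{p:large}
Suppose that there are no covariates, $c$ is sufficiently small, and $\delta_n=(\log n)^a$ with $0<a<1$. Then $\inf_{\hat\psi}\sup_{P\in\cP_0}\E_P|\hat\psi-\psi(\delta_n)|=n^{-(1-a)/2+o(1)}$.
\end{proposition}

\subsection{Mismeasured Exposures}

If $Z$ is itself an exposure that is unconfounded given $X$, then $\theta_Y(\delta)$ is the incremental effect of D\'iaz and Hejazi (2020) and Schindl et al.\ (2024). The same rates apply to it.

\begin{proposition}\label{p:exp}
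Suppose that only $(X,W,Y)$ is observed, with $Y,Z\in[0,1]$, $W=Z+U$ and $U\ind(Z,Y)\mid X$, and that Assumption~\ref{a:scale} holds. Then Theorems~\ref{t:upper}--\ref{t:holder} hold for $\theta_Y(\delta)$ in place of $\psi(\delta)$, with $G^A$ omitted from $\eta$.
\end{proposition}

\section{Discussion}

We have found the minimax cost of additive error in a bounded continuous instrument. A single measurement, with no validation data and no positivity, supports nearly the same rate as the true instrument if the error law is shared across units. If that law varies freely with covariates, the order of the best possible bias falls from $2$ to $1+\omega$. Knowing that the error law is common is therefore worth a polynomial factor in accuracy whenever $\beta<1/2$, even if the law itself is unknown.

The results have several limits. They require conditionally independent additive error, which only approximates the sampling error in a surgeon's observed operating rate. They describe worst cases, and the least favorable laws for Theorem~\ref{t:main}(ii) have many weak strata in which the instrument is concentrated near two points. The smoothness in Theorem~\ref{t:holder} concerns the observed regressions, and smoothness of the latent instrument distribution could permit faster rates. We have not derived limiting distributions or studied finite-sample performance. The exact H\"older rate for $\kappa<d/2$ also remains open.

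\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Balakrishnan, S., Kennedy, E. H., and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Chalak, K. (2017). Instrumental variables methods with heterogeneity and mismeasured instruments. \emph{Econometric Theory} 33.

D\'iaz, I. and Hejazi, N. S. (2020). Causal mediation analysis for stochastic interventions. \emph{J. R. Stat. Soc. B} 82.

Fan, J. and Truong, Y. K. (1993). Nonparametric regression with errors in variables. \emph{Ann. Statist.} 21.

Gassiat, \'E., Le Corff, S., and Leh\'ericy, L. (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. \emph{Ann. Statist.} 50.

Gy\"orfi, L., Kohler, M., Krzy\.zak, A., and Walk, H. (2002). \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer.

Heckman, J. J. and Vytlacil, E. (2005). Structural equations, treatment effects, and econometric policy evaluation. \emph{Econometrica} 73.

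Imbens, G. W. and Angrist, J. D. (1994). Identification and estimation of local average treatment effects. \emph{Econometrica} 62.

Jin, J. and Syrgkanis, V. (2024). Structure-agnostic optimality of doubly robust learning for treatment effect estimation. arXiv:2402.14264.

Kennedy, E. H., Lorch, S., and Small, D. S. (2019). Robust causal inference with continuous instruments using the local instrumental variable curve. \emph{J. R. Stat. Soc. B} 81.

Kotlarski, I. (1967). On characterizing the gamma and the normal distribution. \emph{Pacific J. Math.} 20.

Meister, A. (2007). Deconvolving compactly supported densities. \emph{Math. Methods Statist.} 16.

Polyanskiy, Y., Suresh, A. T., and Wu, Y. (2017). Sample complexity of population recovery. \emph{Conference on Learning Theory}.

Rakshit, P., Levis, A. W., and Keele, L. (2024). Local effects of continuous instruments without positivity. arXiv:2409.07350.

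Ransford, T. (1995). \emph{Potential Theory in the Complex Plane}. Cambridge University Press.

Robins, J., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electron. J. Stat.} 3.

Schennach, S. M. (2004). Estimation of nonlinear models with measurement error. \emph{Econometrica} 72.

Schennach, S., White, H., and Chalak, K. (2012). Local indirect least squares and average marginal effects in nonseparable structural systems. \emph{J. Econometrics} 166.

Schindl, K., Shen, S., and Kennedy, E. H. (2024). Incremental effects for continuous exposures. arXiv:2409.11967.

Trefethen, L. N. (2020). Quantifying the ill-conditioning of analytic continuation. \emph{BIT Numer. Math.} 60.

Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

Wu, S. (2024). Identification and estimation of nonseparable triangular equations with mismeasured instruments. arXiv:2404.13735.

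Xu, G., Liu, H., Tong, L., and Kailath, T. (1995). A least-squares approach to blind channel identification. \emph{IEEE Trans. Signal Process.} 43.

Zeng, Z., Levis, A. W., Lee, J., Kennedy, E. H., and Keele, L. (2025). Nonparametric estimation of local treatment effects with continuous instruments. arXiv:2504.03063.
\par}

\appendix

\section{Proofs of Upper Bounds}

Let $K$ be the smallest positive integer with $2(2\tau)^K/K!\le n^{-1/2}$. By Stirling's formula, $K\sim\log n/(2\log\log n)$. For a large constant $C=C(\tau,q,c)$, define
\[
\Lambda_n(r)=CK^{4q+3}\exp\{2r+K\arsinh(r/\tau)\},\qquad \Lambda_n=\Lambda_n(\delta).
\]

\begin{lemma}\label{l:ratio}
Let $\varphi$ be a characteristic function obeying the bound in Assumption~\ref{a:scale}. Let $\mu_0$ be a probability measure and $\sigma_0$ a signed measure of total variation at most one, both on $[0,1]$. Put $F(t)=\varphi(t)M_{\mu_0}(it)$ and $G(t)=\varphi(t)M_{\sigma_0}(it)$. For any $\hat F,\hat G$, let $\Delta=\|\hat F-F\|+\|\hat G-G\|+n^{-1/2}$. Then, for every $\delta>0$,
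\[
\big|\cR[\hat F,\hat G](\delta)-M_{\sigma_0}(\delta)/M_{\mu_0}(\delta)\big|\le\Lambda_n(\delta)\Delta .
\]
On each compact subset of $\Omega$, the same difference is at most $n^{o(1)}\Delta$, uniformly in all the inputs. Under the integral condition of Theorem~\ref{t:upper}(i), $\Lambda_n(\delta)$ can be replaced by a constant depending on $\varphi$ and $\delta$.
\end{lemma}

\begin{proof}
Let $H=M_{\hat\sigma}M_{\mu_0}-M_{\hat\mu}M_{\sigma_0}$. The difference to be bounded is $H/(M_{\hat\mu}M_{\mu_0})$. By \eqref{eq:zero}, the first two claims follow once we show that $|H(s)|\le\Lambda_n(|s|)\Delta$.

Replacing $(\hat F,\hat G)$ by $(F,G)$ changes the norm in \eqref{eq:qp} by at most $\|\hat F-F\|+\|\hat G-G\|$. Moreover, $\|e^{itz}-e^{itz'}\|^2=2(1-e^{-|z-z'|})$. Rounding $\mu_0$ and $\sigma_0$ to the nearest grid points therefore changes each transform by at most $n^{-1/2}$ in norm. Comparing the minimizer with this rounded pair gives
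\begin{equation}\label{eq:basic}
\|\varphi(t)H(it)\|\le2\Delta .
\end{equation}

The function $H$ is the transform of a measure on $[0,2]$ with total variation at most two. Its Taylor polynomial $H_K$ of degree $K-1$ thus satisfies
\[
|H(s)-H_K(s)|\le n^{-1/2}(|s|/\tau)^Ke^{2\max(\re s,0)} .
\]
Together with \eqref{eq:basic}, this yields $\int_{-1}^1(1-y^2)^{4q+2}|H_K(i\tau y)|^2dy\le C\Delta^2$. Let $S=\max_{|y|\le1}|H_K(i\tau y)|$. Markov's polynomial inequality bounds the derivative in $y$ by $K^2S$. Hence $|H_K(i\tau y)|\ge S/2$ on a subinterval of length $1/(2K^2)$, over which the weight integrates to at least $c_0K^{-2(4q+3)}$. It follows that $S\le CK^{4q+3}\Delta$.

By Bernstein's growth inequality, a polynomial of degree at most $K$ that is bounded by $S$ on $[-1,1]$ is bounded by $S(|y|+\sqrt{1+|y|^2})^K$ at each $y\in\mathbb C$. Thus $|H_K(s)|\le S\exp\{K\arsinh(|s|/\tau)\}$. Adding the Taylor remainder proves the bound on $H$.

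For the last claim, $e^{-2s}H(s)$ is bounded and holomorphic on $\re s\ge0$. Let $\mathsf P$ be the Cauchy law with scale $\delta$. The Poisson inequality and Jensen's inequality give
\[
\log|H(\delta)|\le2\delta+\int\log|H(it)|\,d\mathsf P\le2\delta-\int\log|\varphi|\,d\mathsf P+\frac12\log\int|\varphi(t)H(it)|^2d\mathsf P .
\]
The density of $\mathsf P$ is at most $\max(\delta,1/\delta)$ times the standard Cauchy density, so \eqref{eq:basic} finishes the proof.
\end{proof}

\begin{lemma}\label{l:two}
For each $\omega'\in(0,\omega)$, there are $I'$ and $\Omega'$ as in Section~\ref{sec:est} such that every square-integrable holomorphic $g$ on $\Omega'$ satisfies $|g(\delta)|\le C\|g\|_{\Omega'}^{1-\omega'}\|g\|_{I'}^{\omega'}$.
\end{lemma}

\begin{proof}
Exhaust $i(-\tau,\tau)$ by compact segments and $\Omega$ by relatively compact rectangles. We obtain $I'$ and a rectangle $\Omega''\supset I'\cup\{\delta\}$ such that Brownian motion from $\delta$ hits $I'$ before leaving $\Omega''$ with probability $\omega''>\omega'$. Take $\Omega'$ slightly larger than $\Omega''$, and normalize $\|g\|_{\Omega'}=1$.

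The mean value property gives $|g|\le C$ on $\Omega''$, and Cauchy's estimates bound each derivative of $g$ on $I'$. The Gagliardo--Nirenberg inequality then gives $\max_{I'}|g|\le C_j\|g\|_{I'}^{2j/(2j+1)}$ for every $j\ge1$. The two-constants theorem (Ransford 1995, Section 4.3) gives $|g(\delta)|\le(\max_{I'}|g|)^{\omega''}(\sup_{\Omega''}|g|)^{1-\omega''}$. Choose $j$ with $2j\omega''/(2j+1)\ge\omega'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:upper}]
Both $\E(A\mid Z=z,X)$ and $e^{\delta z}-\delta z$ are nondecreasing on $[0,1]$, so
\begin{equation}\label{eq:den}
\theta_A(\delta)-\E(A)=\E\Big\{\frac{\cov(A,e^{\delta Z}\mid X)}{\E(e^{\delta Z}\mid X)}\Big\}\ge c\delta e^{-\delta}.
\end{equation}
Consider separately whether the estimated denominator is within half of the true one. In either case, $|\hat\psi-\psi(\delta)|$ is at most $4/(c\delta e^{-\delta})$ times the sum of the absolute errors in the numerator and denominator. It therefore suffices to bound $\E|\hat\theta_V-\theta_V(\delta)|$. We drop the superscript $V$.

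(i) Let $\alpha(x)=\E(e^{\delta Z}\mid X=x)/\E(e^{\delta Z})$. Apply Lemma~\ref{l:ratio} at each $x$ to $\hat\gamma$. Apply it also to $\hat\alpha$, with $\mu_0$ the marginal law of $Z$ and $\sigma_0=\Pi(\cdot\mid x)$. This gives
\[
\E\big[\{\bar\gamma(X)-\gamma(\delta,X)\}^2+\{\hat\alpha(X)-\alpha(X)\}^2\big]\le C\Lambda_n^2\zeta^2 .
\]

Now condition on the pilot and the first half-sample. Dividing both inputs in \eqref{eq:est0} by $\E\{1/\hat\alpha(X)\}$ does not change the output. Because the error law is common, the means of the rescaled inputs have the form required in Lemma~\ref{l:ratio}, with
\[
\mu_0(\cdot)=\frac{\E\{1(Z\in\cdot)/\hat\alpha(X)\}}{\E\{1/\hat\alpha(X)\}},\qquad
\sigma_0(\cdot)=\frac{\E[1(Z\in\cdot)\{V-\bar\gamma(X)\}/\hat\alpha(X)]}{\E\{1/\hat\alpha(X)\}} .
\]
The summands are bounded, so $\E\Delta\le Cn^{-1/2}$. The second term of \eqref{eq:est0} therefore estimates
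\[
M_{\sigma_0}(\delta)/M_{\mu_0}(\delta)=\E[w(X)\{\gamma(\delta,X)-\bar\gamma(X)\}],\qquad w=\frac{\alpha/\hat\alpha}{\E(\alpha/\hat\alpha)},
\]
with mean absolute error at most $C\Lambda_nn^{-1/2}$. The first term has sampling error of order $n^{-1/2}$. What remains is the bias $\E[(w-1)\{\gamma(\delta,X)-\bar\gamma(X)\}]$. Since $\E(w-1)^2\le C\E(\hat\alpha-\alpha)^2$, the Cauchy--Schwarz inequality bounds its expected absolute value by $C\Lambda_n^2\zeta^2$.

(ii) Condition on the pilot, and let $D(s)=\E\{\gamma(s,X)-\hat\gamma(s,X)\}$. Lemma~\ref{l:ratio} gives $\sup_{\Omega'}|\gamma(\cdot,x)-\hat\gamma(\cdot,x)|\le n^{o(1)}\Delta(x)$, where $\E\{\Delta(X)^2\}\le C\zeta^2$ after averaging over the pilot. Hence $\E\|D\|_{\Omega'}\le n^{o(1)}\zeta$.

By \eqref{eq:id}, the conditional bias of $\tilde D(it)$ for $D(it)$ is
\[
\E\Big[\{\gamma(it,X)-\hat\gamma(it,X)\}\Big\{\frac{F(t\mid X)}{\tilde F(t\mid X)}-1\Big\}\Big].
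\]
The truncation ensures that $|F/\tilde F-1|\le4|\hat F-F|/c'$. With \eqref{eq:zero}, it also ensures that the summands of $\tilde D$ are bounded. Consequently,
\[
\E\|\tilde D-D\|_{I'}\le n^{o(1)}(\zeta^2+n^{-1/2})=n^{o(1)}\zeta\lambda .
\]

Let $S=\|D\|_{\Omega'}+\|\tilde D-D\|_{I'}/\lambda$, so that $\E S\le n^{o(1)}\zeta$. Comparing the ridge criterion at $\hat D$ and at $D$ gives $\|\hat D-D\|_{I'}\le2\lambda S$ and $\|\hat D-D\|_{\Omega'}\le2S$. By Lemma~\ref{l:two},
\[
\E|\hat D(\delta)-D(\delta)|\le n^{o(1)}\zeta\lambda^{\omega'}=n^{o(1)}\zeta^{1-\omega'}(\zeta^2+n^{-1/2})^{\omega'} .
\]
Finally, $|\hat\gamma(\delta,x)|\le e^\delta$, so $\Pn\hat\gamma(\delta,X)$ has sampling error at most $Cn^{-1/2}\le C\zeta\lambda^{\omega'}$.
\end{proof}

\section{Proofs of Lower Bounds}

We use the method of two fuzzy hypotheses (Tsybakov 2009, Theorem 2.15). Suppose that two priors on a model give probability at least $7/8$ to $\{\psi\ge\psi_0+r\}$ and $\{\psi\le\psi_0-r\}$, respectively. If the two mixture laws of the sample are within total variation $1/2$, the minimax risk is at least $r/8$. In all constructions with covariates, $X$ is uniform on $[0,1]^d$.

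\subsection{A measurement distribution compatible with every instrument}

Write $\check g(w)=(2\pi)^{-1}\int e^{-itw}g(t)\,dt$ and $v(t)=(1-t^2/\tau^2)_+$.

\begin{lemma}\label{l:univ}
There are constants $c_1,C_1>0$, depending only on $\tau$ and $q$, and a continuous even function $\Phi\ge c_1v^{2q+1}$ with $\Phi(0)=1$ and support in $[-\tau,\tau]$, with the following property. For any probability measure $\mu$ on $[0,1]$, let $\varphi_\mu(t)=\Phi(t)/M_\mu(it)$ for $|t|<\tau$, and $\varphi_\mu(t)=0$ otherwise. Then, for every complex $u\in C^{2q}[-\tau,\tau]$,
\[
\check\varphi_\mu(w)\ge\frac{c_1}{(1+w^2)^q},\qquad |(u\varphi_\mu)^{\vee}(w)|\le\frac{C_1\|u\|_{C^{2q}}}{(1+w^2)^q}.
\]
\end{lemma}

In particular, $\varphi_\mu$ is a characteristic function with $|\varphi_\mu|\ge c_1v^{2q+1}$. An instrument with law $\mu$, plus an error with this characteristic function, has density $k=\check\Phi$ whatever $\mu$ is. Taking $\mu$ to be the point mass at zero shows that both bounds also apply to $\Phi$.

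\begin{proof}
For $g$ supported in a fixed compact interval, let $\|g\|_*$ be $\int|g|$ plus the total variation of the distributional derivative of order $2q$. Integration by parts gives $|\check g(w)|\le C\|g\|_*(1+w^2)^{-q}$. The product rule gives $\|ug\|_*\le C\|u\|_{C^{2q}}\|g\|_*$.

The inverse transform of $(1-|t|)_+\cos(\pi t/2)$ is the average of the shifts by $\pm\pi/2$ of the Fej\'er density $(1-\cos w)/(\pi w^2)$. The two numerators sum to two, so this average is at least $1/\{\pi(|w|+\pi/2)^2\}$. Let $\Phi_0$ be the $q$-fold convolution power of $(1-|t|)_+\cos(\pi t/2)$, scaled so that $\Phi_0(0)=1$. Then $\Phi_0$ is even, nonnegative and supported in $[-q,q]$. It satisfies $\|\Phi_0\|_*<\infty$ and $\check\Phi_0(w)\ge c_0(1+w^2)^{-q}$.

For small $r$, the function $1/M_\mu(irt)-1$ has $C^{2q}[-q,q]$ norm at most $Cr$, uniformly in $\mu$. We can therefore fix $r\le\tau/(2q)$ so that the inverse transform of $\Phi_0(t)/M_\mu(irt)$, which is real, is at least $\check\Phi_0/2$. After rescaling, the inverse transform of $\Phi_0(t/r)/M_\mu(it)$ is at least $c_0(1+w^2)^{-q}$.

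By \eqref{eq:zero}, $|M_\mu(it)|\ge\cos(t/2)\ge v(t)/2$ for $|t|<\tau$. Every derivative of $M_\mu(it)$ is bounded by one. Thus the $j$th derivative of $v^{2q+1}/M_\mu(it)$ is $O(v^{2q-j})$ for $j\le2q$, and $\|v^{2q+1}/M_\mu(it)\|_*\le C$ uniformly in $\mu$. The function $\Phi(t)=(1-r')\Phi_0(t/r)+r'v(t)^{2q+1}$ now has all the stated properties when $r'>0$ is small.
\end{proof}

\subsection{Common error}

\begin{proof}[Proof of Theorem~\ref{t:main}(i)]
The upper bounds follow from Theorem~\ref{t:upper}. For the lower bounds, give $U$ the density $k$.

\emph{Step 1: the subpolynomial factor.} Let $X$, $Z$ and $T$ be independent, with $Z$ and $T$ uniform on $[0,1]$. Then $\cov(A,Z)=1/12$. Set $Y^0=0$. Under the null, $Y^1\mid T$ is Bernoulli$(1/2)$. Under the alternative it is Bernoulli$\{1/2+g'(T)\}$, where $g$ is defined next.

Let $N$ be the largest even integer for which $m=N+3$ satisfies $4m^2(1+4m/\tau)^N\le\sqrt n$. Then $N\sim\log n/(2\log\log n)$. Let $b$ be the density of a sum of $m$ independent uniform variables on $[0,1/m]$. It is $N+1$ times continuously differentiable, and $|b^{(j)}|\le m(2m)^j$ for $j\le N+1$. With $\mathsf C_N$ the Chebyshev polynomial, write $\mathsf C_N(is/\tau)=\sum_ju_js^j$. This polynomial is real and even, and $\sum_j|u_j|y^j=|\mathsf C_N(iy/\tau)|\le(1+2y/\tau)^N$ for $y\ge0$. Set
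\[
g=\varepsilon\sum_ju_jb^{(j)},\qquad \varepsilon=c_0N^{-4q}n^{-1/2}.
\]
Then $g(0)=0$ and $|g'|\le1/2$, so the alternative is a valid model. Integration by parts gives $M_g(s)=\varepsilon\,\mathsf C_N(is/\tau)M_b(s)$.

Under the null, the density of $W$ on each of the events $\{A=1,Y=1\}$ and $\{A=1,Y=0\}$ is $\int_0^1(z/2)k(w-z)\,dz\ge c_0(1+w^2)^{-q}$. The alternative adds $\pm g*k$ to these densities and changes nothing else. Markov's polynomial inequality bounds the $C^{2q}[-\tau,\tau]$ norm of $M_g(it)$ by $C\varepsilon N^{4q}$. By Lemma~\ref{l:univ}, the chi-squared divergence for one observation is at most $C\varepsilon^2N^{8q}$. The two sample laws are therefore within total variation $1/2$ if the constant in $\varepsilon$ is small.

Use the null nuisance functions as the pilot. The alternative is within $\varepsilon\le\zeta$ of them. The denominator of \eqref{eq:late} is the same under both laws and is at most one. Hence the two values of $\psi(\delta)$ differ by at least
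\begin{equation}\label{eq:sep}
\frac{|M_g(\delta)|}{\E(e^{\delta Z})}-|M_g(0)|\ge\varepsilon\big[e^{-\delta}\cosh\{N\arsinh(\delta/\tau)\}-1\big].
\end{equation}
This proves the lower bound in \eqref{eq:rate0}.

\emph{Step 2: the squared nuisance error.} This step is a standard construction in the style of Balakrishnan et al.\ (2023). Let $Z=(3B+B')/4$, where $B$ is Bernoulli$\{p(X)\}$ and $B'$ is an independent uniform variable on $[0,1]$. Let $T=1/2$, $Y^0=0$, and let $Y^1$ be Bernoulli$\{1/(4p(X))\}$. The null, which supplies the pilot, has $p=1/2$. The alternative prior sets $p=1/2\pm c_0\zeta$, with independent fair signs on $J$ cells of equal volume. For small $c_0$, all these laws are within $\zeta$ of the pilot.

The law of one observation is affine in $p$. The two mixtures thus agree unless two observations share a cell, an event of probability at most $n^2/J$. Put $\rho=e^{3\delta/4}-1$ and $w(p)=\rho(1-p)/(1+\rho p)$. The conditional complier share is $pw(p)$, so
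\[
\psi(\delta)-\frac12=\frac{\E\{(1/2-p)w(p)\}}{2\E\{pw(p)\}} .
\]
This is zero under the null. Since $w'(1/2)<0$, it exceeds $c_0\zeta^2$ under the alternative with prior probability tending to one as $J\to\infty$. The minimax risk is therefore at least $c_0\zeta^2$.
\end{proof}

\subsection{Covariate-dependent error}

Fix $\omega_1\in(\omega,1)$. For $h\in(0,1/4]$, let $\delta_1=(1-h)\delta$ and $I=i(1-h)[-\tau,\tau]$. This segment is a compact subset of $\Omega$. Let $\mathfrak h(s)$ be the probability that Brownian motion from $s$ hits $I$ before leaving $\Omega$. By scaling, $\mathfrak h(\delta_1)$ is the probability that Brownian motion from $\delta$ hits $i[-\tau,\tau]$ before leaving $\Omega/(1-h)$. As $h\downarrow0$, these exit times decrease almost surely to the exit time from $\Omega$, and the points $\pm i\tau$ are almost surely not hit. Thus $\mathfrak h(\delta_1)\to\omega$. Fix $h$ with $\mathfrak h(\delta_1)<\omega_1$, and let $g_0$ be the standard normal density.

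\begin{lemma}\label{l:f}
There is a rectangular contour $\Gamma\subset\Omega$ surrounding $I$ with the following property. For every small $\varepsilon>0$, there is a function $f$, holomorphic near $\overline\Omega$ and real on $\mathbb R$, such that
\[
f(0)=0,\qquad |f(s)|\le g_0(\re s)\ \text{on }\overline\Omega,\qquad |f|\le\varepsilon\ \text{on and inside }\Gamma,\qquad f(\delta_1)\ge\varepsilon^{\omega_1}.
\]
\end{lemma}

\begin{proof}
The map $\xi(s)=\tanh(s/4)$ takes $\Omega$ conformally onto the unit disk. Define
\[
b(s,u)=\frac{\xi(s)-\xi(u)}{1-\overline{\xi(u)}\xi(s)} .
\]
The function $\mathfrak h$ is continuous, superharmonic, harmonic off $I$, and zero at the boundary. The Riesz decomposition (Ransford 1995, Section 4.5) gives $\mathfrak h(s)=-\int\log|b(s,u)|\,\nu(du)$ for a finite positive measure $\nu$ on $I$. This measure is invariant under conjugation. Denote its mass by $\nu_0$.

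For even $N$, choose points $u_1,\dots,u_N\in I$, in conjugate pairs, whose empirical measures converge weakly to $\nu/\nu_0$. The product $B_N(s)=\prod_jb(s,u_j)$ is holomorphic near $\overline\Omega$, real on $\mathbb R$, and bounded by one on $\overline\Omega$. Also, $(\nu_0/N)\log|B_N|\to-\mathfrak h$ uniformly on compact subsets of $\Omega\setminus I$.

Take $r>0$ so small that $\mathfrak h(\delta_1)+r<(1-2r)\omega_1$. Choose $\Gamma$ so close to $I$ that $\mathfrak h>1-r$ on $\Gamma$. For large $N$,
\[
\max_\Gamma|B_N|\le e^{-(1-2r)N/\nu_0},\qquad |B_N(\delta_1)|\ge e^{-\{\mathfrak h(\delta_1)+r\}N/\nu_0}.
\]
Let $N$ be the smallest even integer that makes the first bound at most $\varepsilon$. Then $f(s)=\pm c_0se^{-s^2}B_N(s)$ has the stated properties, for small $c_0$ and the appropriate sign. The bound inside $\Gamma$ follows from the maximum principle.
\end{proof}

We next express $f$ as a signed mixture of tilted probabilities. Put
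\[
p_a(s)=\frac1{1+e^{a-s}},\qquad m(a)=\frac{f(a+i\pi)-f(a-i\pi)}{2\pi i}.
\]
For real $a$, $m(a)$ is real and $|m(a)|\le g_0(a)$. Integrating $f(u)/(1-e^{u-s})$ and $f(u)$ around the boundary of the strip gives
\begin{equation}\label{eq:rep}
\int_{\mathbb R} m(a)p_a(s)\,da=f(s)\quad(s\in\Omega),\qquad \int_{\mathbb R} m(a)\,da=0 .
\end{equation}
More generally, suppose that $\Psi$ is $2\pi i$-periodic, and that $u\mapsto\Psi(u+i\pi)$ is holomorphic near $\overline\Omega\setminus I$ and bounded on the part of $\overline\Omega$ outside $\Gamma$. Deforming the boundary of the strip to $\Gamma$ gives
\begin{equation}\label{eq:contour}
\int_{\mathbb R} m(a)\Psi(a)\,da=-\frac1{2\pi i}\oint_\Gamma f(u)\Psi(u+i\pi)\,du .
\end{equation}
We will apply this identity with $\Psi$ equal to a likelihood.

\begin{proof}[Proof of Theorem~\ref{t:main}(ii)]
Theorem~\ref{t:upper}(ii) gives the upper bound, since $\omega'<\omega$ is arbitrary. If $\beta=1/2$, the lower bound follows from part (i). Suppose then that $\beta<1/2$. We prove the two lower bounds $c_0\zeta^{1-\omega_1}n^{-\omega_1/2}$ and $c_0\zeta^{1+\omega_1}$. They suffice because $\omega_1>\omega$ is arbitrary.

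\emph{Step 1: a family of IV models.} At a covariate value $x$, we use parameters $a\in\mathbb R$, $\ell\in[0,1/2]$ and $\varsigma\in\{-1,0,1\}$. Let $Z=(1-h)B+hB'$, where $B$ is Bernoulli$\{p_a(0)\}$ and $B'$ is an independent uniform variable on $[0,1]$. Give $U$ the characteristic function $\varphi_\mu$ of Lemma~\ref{l:univ}, with $\mu$ the law of $Z$. Let $T=1/2$ with probability $\ell$, and $T=\pm\infty$ with probability $(1-\ell)/2$ each. When $T=1/2$, set $(Y^0,Y^1)=(0,1)$ if $\varsigma=1$, and $(Y^0,Y^1)=(1,0)$ if $\varsigma=-1$. In all other cases, $Y^0=Y^1$ is a fair Bernoulli variable.

Write $s_t=i(1-h)t$. Direct calculation gives
\begin{equation}\label{eq:nuis}
F=\Phi,\qquad G^A=\Phi\big[\tfrac12+\ell\{p_a(s_t)-\tfrac12\}\big],\qquad G^Y=\Phi\big[\tfrac12+\varsigma\ell\{p_a(s_t)-\tfrac12\}\big].
\end{equation}
Here $\Phi(t)p_a(s_t)=\E(Be^{itW}\mid X=x)$ is bounded by one. Tilting changes the mean of $B$ to $p_a(\delta_1)$, so the numerator of \eqref{eq:late} is
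\begin{equation}\label{eq:num}
\E\big[\varsigma\ell\{p_a(\delta_1)-p_a(0)\}\big].
\end{equation}

Outside $[0,1/2]^d$, take $a=\varsigma=0$ and let $\ell$ be a fixed nonzero smooth bump supported inside $(1/2,1)^d$. Since $\cov(A,Z\mid X)\ge3\ell(X)/16$ there, relevance holds for small $c$, uniformly in $h$. Divide $[0,1/2]^d$ into $J$ equal cubes, which we call cells. On each cell, $(a,\varsigma)$ is constant, and $\ell$ is a rescaled copy of a fixed smooth bump, supported in the interior and of height $\ell_0=c_0\zeta$. The pilot is \eqref{eq:nuis} with $\ell=0$ on the cells. For small $c_0$, all these models belong to $\cP$ and are within $\zeta$ of the pilot.

\emph{Step 2: the priors and their separation.} We define two priors, labeled $+$ and $-$. Independently in each cell, draw $a$ from $g_0$. Then draw $\varsigma\in\{-1,1\}$ with conditional mean $\pm m(a)/g_0(a)$. By \eqref{eq:rep} and $f(0)=0$, the prior mean of \eqref{eq:num} is $\pm c_0\ell_0f(\delta_1)$. Its prior standard deviation is at most $\ell_0J^{-1/2}$.

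Choose $J\asymp n\zeta^2$, which tends to infinity, and $\varepsilon=c_2J^{-1/2}$ for a small constant $c_2$. Because $\omega_1<1$, we have $J^{-1/2}=o(\varepsilon^{\omega_1})$. The denominator of \eqref{eq:late} lies in $(0,1]$. Hence $\pm\psi(\delta)\ge c_0\zeta\varepsilon^{\omega_1}$ with probability tending to one under prior $\pm$.

\emph{Step 3: the mixtures are close.} Condition on the covariates and consider a cell with $N$ observations. Let $\E_0$ refer to the law under which each $W$ has density $k$ and each $(A,Y)$ is independently uniform on $\{0,1\}^2$. Let $k_{a,1}$ be the inverse transform of $\Phi(t)p_a(s_t)$, and put $k_{a,0}=k-k_{a,1}$. With $\chi=(2A-1)(2Y-1)$, the likelihood ratio for the cell is
\[
L_{a,\varsigma}=\prod_{j=1}^N\{1+\ell(X_j)S_{a,\varsigma}(O_j)\},\qquad
S_{a,\varsigma}=2(1+\varsigma\chi)\frac{k_{a,A}(W)}{k(W)}-1 .
\]
These expressions extend to complex $a$, and $a\mapsto L_{a,\varsigma}$ meets the conditions for \eqref{eq:contour}. Indeed, for $u\in\overline\Omega$, the only pole of $p_{u+i\pi}(s_t)$ is at $u=s_t\in I$.

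For real $a$, we have $-1\le S_{a,\varsigma}\le3$. For $a\in\Gamma+i\pi$, the function $t\mapsto p_a(s_t)$ has bounded $C^{2q}$ norm, so Lemma~\ref{l:univ} gives $|S_{a,\varsigma}|\le C$. In both cases $\E_0S_{a,\varsigma}=0$. Now, if $R$ is complex, $R'$ is positive and $\E_0R=\E_0R'=1$, then $\E_0(|R|^2/R')=1+\E_0(|R-R'|^2/R')$. Applying this identity to each observation gives
\begin{equation}\label{eq:chi}
\E_0\frac{|L_{u+i\pi,\varsigma}|^2}{L_{a,\varsigma'}}\le(1+C\ell_0^2)^N,\qquad u\in\Gamma,\quad a\in\mathbb R,\quad \varsigma,\varsigma'\in\{-1,1\}.
\end{equation}

The two mixture likelihoods for the cell are $\bar L\pm\dot L$, where
\[
\bar L=\frac12\int g_0(a)(L_{a,1}+L_{a,-1})\,da,\qquad \dot L=\frac12\int m(a)(L_{a,1}-L_{a,-1})\,da .
\]
Since $|f|\le\varepsilon$ on $\Gamma$, identity \eqref{eq:contour} and the Cauchy--Schwarz inequality give
\[
\dot L^2\le C\varepsilon^2\sum_{\varsigma=\pm1}\oint_\Gamma|L_{u+i\pi,\varsigma}|^2\,|du| .
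\]
By Jensen's inequality, $1/\bar L$ is at most an average of the functions $1/L_{a,\varsigma'}$. By \eqref{eq:chi}, the squared Hellinger distance for the cell is therefore at most
\[
2\E_0(\dot L^2/\bar L)\le C\varepsilon^2(1+C\ell_0^2)^N .
\]

Given the covariates, the cells are independent, and the data outside them have the same law under both priors. Each cell count is binomial with success probability at most $1/J$. Summing over cells and averaging over the covariates bounds the squared Hellinger distance for the sample by
\[
CJ\varepsilon^2\exp(Cn\ell_0^2/J)\le Cc_2^2 .
\]
For small $c_2$, the total variation is at most $1/2$. Step 2 then gives the lower bound $c_0\zeta J^{-\omega_1/2}\asymp\zeta^{1-\omega_1}n^{-\omega_1/2}$.

\emph{Step 4: bias of order $1+\omega_1$.} Now take $\varepsilon=c_2\zeta$, and let $J\to\infty$ with $n$ fixed. Define
\[
u(t)=\frac{2f(s_t)}{p_{-1}(s_t)-p_1(s_t)} .
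\]
The reciprocal of $p_{-1}-p_1$ is entire, so Cauchy's estimates give $\|u\|_{C^{2q}}\le C\varepsilon$. Moreover, $u(0)=0$ and $u(-t)=\overline{u(t)}$. For small $\varepsilon$, Lemma~\ref{l:univ} shows that $\varphi_\mu(1+u)$ and $\varphi_\mu(1-u)$ are characteristic functions. Both satisfy Assumption~\ref{a:scale} when $c\le c_1/2$.

Modify prior $\pm$ as follows. Independently in each cell, with probability $1/2$, draw the parameters as in Step 2. Otherwise draw $(a,\varsigma)$ uniformly from $\{-1,1\}^2$, and give the error the characteristic function $\varphi_\mu(1\pm a\varsigma u)$. This moves the nuisance functions by at most $C\varepsilon$. They remain within $\zeta$ of the pilot when the constants in $\ell_0$ and $\varepsilon$ are small.

For one observation at $x$, the Fourier transform of the density of $W$ on $\{A=j,Y=y\}$ is
\[
F(t\mid x)\Big\{\frac{1-\ell}4+\frac\ell2(1+\varsigma\chi)\,p_{a,j}\Big\},\qquad p_{a,1}=p_a(s_t),\quad p_{a,0}=1-p_a(s_t),
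\]
where $\chi=(2j-1)(2y-1)$. Average this over the first type of cell. By \eqref{eq:rep}, the part that depends on the prior's label is $\pm(\ell\chi/2)\Phi(t)(2j-1)f(s_t)$. For the second type, that part is
\[
\pm\frac{\ell\chi}2\,\Phi(t)u(t)(2j-1)\frac{p_1(s_t)-p_{-1}(s_t)}2=\mp\frac{\ell\chi}2\,\Phi(t)(2j-1)f(s_t).
\]
The two parts cancel. The mixture laws of the sample therefore agree unless two observations share a cell, and their total variation is at most $n^2/J$.

Cells of the second type contribute zero to the prior mean of \eqref{eq:num}. That mean is thus still $\pm c_0\ell_0f(\delta_1)$, while the prior variance tends to zero as $J\to\infty$. This gives the lower bound $c_0\zeta^{1+\omega_1}$.

Every error density used in either part of the theorem is at most $2C_1(1+w^2)^{-q}$, which proves the final assertion.
\end{proof}

\section{Proofs of Remaining Results}

\begin{proof}[Proof of Theorem~\ref{t:holder}]
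Let $\beta=\kappa/(2\kappa+d)$. On half of the sample, estimate the real and imaginary parts of each nuisance function at each $t$ by truncated least squares. Use polynomials of degree $\lceil\kappa\rceil-1$ on a partition into $J\asymp n^{d/(2\kappa+d)}$ equal cubes. For any covariate law, the mean squared error is at most a constant times $J\log n/n$ plus the squared approximation error (Gy\"orfi et al.\ 2002, Theorem 11.3). The latter is $O(J^{-2\kappa/d})$, uniformly in $t$. Integrating over $t$ gives $\E\{\dist(\hat\eta,\eta)^2\}\le Cn^{-2\beta}\log n$. Theorem~\ref{t:upper}, applied to the other half, gives both upper bounds, because $\kappa\ge d/2$ is equivalent to $\beta\ge1/4$.

For the lower bound over $\mathcal H$, use Steps 1--3 of the preceding proof with $\zeta=n^{-\beta}$. Then $J\asymp n^{d/(2\kappa+d)}$, and $\ell_0$ is a small constant times $J^{-\kappa/d}$. By \eqref{eq:nuis}, each nuisance function is a constant in $x$ plus a sum of disjointly supported bumps with bounded coefficients. It is $(\kappa,L)$-H\"older, uniformly in $t$, when the constants in the bump heights are small. Step 3 gives the stated exponent for every $\kappa>0$. For $\mathcal H\cap\cP_0$, the two laws leading to \eqref{eq:sep} have nuisance functions that are constant in $x$.
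\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:large}]
Use $\hat\theta_V=\cR[\Pn e^{itW},\Pn(Ve^{itW})](\delta_n)$. By Lemma~\ref{l:ratio}, its mean absolute error is at most $3\Lambda_n(\delta_n)n^{-1/2}$, and $\Lambda_n(\delta_n)=n^{a/2+o(1)}$. The derivative of $\theta_A$ is a covariance of two nondecreasing functions of $Z$ under the tilt, so $\theta_A$ is nondecreasing. By \eqref{eq:den}, the denominator is thus at least $c/e$ once $\delta_n\ge1$. This proves the upper bound. The two laws leading to \eqref{eq:sep} do not depend on $\delta$. At $\delta=\delta_n$, the right side of \eqref{eq:sep} is $n^{-(1-a)/2+o(1)}$, which proves the lower bound.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:exp}]
The upper bounds for $\hat\theta_Y$ used only the stated assumptions. For the lower bounds, discard $A$ from each construction, which cannot increase total variation. It remains to check that $\theta_Y(\delta)$ is separated.

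In the construction leading to \eqref{eq:sep}, it changes by $M_g(\delta)/\E(e^{\delta Z})$. In the second common-error construction, it equals $\E[(1+\rho)/\{4(1+\rho p)\}]$. The integrand has a positive second derivative in $p$, so the change is of order $\zeta^2$. In the covariate-dependent constructions, $\theta_Y(\delta)=1/2+\E[\varsigma\ell\{p_a(\delta_1)-1/2\}]$. By \eqref{eq:rep}, its prior mean is $1/2\pm c_0\ell_0f(\delta_1)$, and the variance bound is unchanged.
\end{proof}

\end{document}
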